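\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\okappa}{\overline{\kappa}}
\newcommand{\tA}{\widetilde{A}}

\title{A Short Proof of the Approximation Bounds for\\
Moore--Penrose Inverses of Banded Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Shin, Tan, and Anitescu
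for approximating the pseudoinverse of a banded matrix by a banded matrix. The
general bound and the positive definite bound both come from one product of two
weighted averages, whose modulus is found by the Pythagorean theorem. The
argument uses no series, recurrence, trigonometric identity, or result from
approximation theory, and it lowers the constant in the general bound by a
factor of more than four. The original statement also asserts the positive
definite bound for singular positive semidefinite matrices. We show by a
$3\times3$ example that this assertion is false, and we replace it with a bound
of the correct order.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a matrix $A\in\R^{m\times n}$ whose rows and columns are attached to
the points of a finite metric space $(V,d)$, through a partition
$\cI=\{I_i\}_{i\in V}$ of the row indices and a partition $\cJ=\{J_i\}_{i\in V}$
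of the column indices. We assume that $A$ couples only nearby points:
\begin{equation}\label{eqn:banded}
  A[I_i,J_j]=0\quad\text{whenever } d(i,j)>\okappa .
\end{equation}
We also assume that the set $\sigma_{>0}(A)$ of nonzero singular values lies in
$[a,b]$, where $0<a\le b$. The question is how closely the Moore--Penrose
inverse $A^+$ can be approximated by a matrix $\tA$ of a prescribed bandwidth
$\kappa$.

Put $\omega:=\kappa/\okappa$. The main theorem of Shin, Tan, and Anitescu
\cite[Theorem 2.5]{STA} bounds $\|A^+-\tA\|_2$ by
\begin{align}
  f_1(\omega,a,b)&:=\frac{(\sqrt b+\sqrt a)^2}{2ab}
    \left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{\lceil\omega\rceil}
    &&\text{if } A\succeq0,\label{eqn:f1}\\
  f_2(\omega,a,b)&:=\frac{4(b+a)^{3/2}}{ab(b-a)^{1/2}}
    \left(\frac{b-a}{b+a}\right)^{\lceil(\omega-1)/2\rceil}
    &&\text{otherwise.}\label{eqn:f2}
\end{align}
The constant in $f_2$ stays bounded as $b\to\infty$. This feature is used in
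\cite{STA} to obtain mesh-independent estimates for discretized optimal control
problems.

Like the earlier works \cite{DMS,BL,SAZ}, the proof in \cite{STA} reduces the
question to polynomial approximation of $1/x$, and the difficulty lies in that
scalar problem. For $f_1$, Chebyshev's formula for the error of best
approximation is quoted from \cite{DMS}. For $f_2$, a Chebyshev series is
truncated, its tail is evaluated by induction, and the result is split and
estimated case by case. The best odd approximation of $1/x$ is also known
\cite{Privalov,SNWPB}; it is derived there from a classical theorem on weighted
extremal polynomials.

We keep the reduction and shorten the scalar argument. Written in the variables
$\sqrt{1-y/u^2}$ and $\sqrt{1-y/v^2}$, where $[u^2,v^2]$ is the interval of
approximation, the required residual is a product of weighted averages plus its
conjugate. Its degree, its value at zero, and its size on the interval can all
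be read off from this expression. The polynomials themselves are the classical
ones, as explained in Section~\ref{sec:compare}.

\paragraph{Contributions}
First, we derive both bounds from one lemma with a one-paragraph proof. For
general $A$ we obtain a bound smaller than $f_2/4$, and for positive definite
$A$ we obtain exactly $f_1$. Second, we correct the scope of \eqref{eqn:f1}. It
is false for singular $A\succeq0$, where an additional factor of order $\omega$
is necessary and sufficient. It also presupposes that the rows and columns of
the symmetric matrix are partitioned in the same way, a convention used tacitly
in \cite{STA}. These are our only restrictions of the printed statement, and we
justify each by a counterexample.

\paragraph{Organization}
Section~\ref{sec:main} contains the theorem, its complete proof, and a
comparison with other proofs. Section~\ref{sec:psd} gives the counterexamples
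and the corrected semidefinite bound; the proof of the theorem does not depend
on it. Section~\ref{sec:concl} concludes.

\section{Main Results}\label{sec:main}

We first record how bandwidths behave under matrix operations. We then state the
theorem, prove the scalar lemma, and deduce the theorem from it.

\subsection{Banded Matrices over a Metric Space}

\begin{definition}
For a real number $\okappa\ge0$, a matrix satisfying \eqref{eqn:banded} is
called \emph{$(\okappa,\cI,\cJ)$-banded}.
\end{definition}

Such matrices form a linear space that grows with $\okappa$, and the identity
matrix $\Id$ is $(0,\cI,\cI)$-banded. We need two further standard rules.

\begin{proposition}\label{prop:basic}
If $A$ is $(\kappa_A,\cI,\cJ)$-banded and $B$ is $(\kappa_B,\cJ,\cK)$-banded,
then $A^\top$ is $(\kappa_A,\cJ,\cI)$-banded and $AB$ is
$(\kappa_A+\kappa_B,\cI,\cK)$-banded.
\end{proposition}

\begin{proof}
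The first claim holds because $d$ is symmetric. If
$(AB)[I_i,K_j]=\sum_\ell A[I_i,J_\ell]B[J_\ell,K_j]$ is nonzero, then some
$\ell$ has $d(i,\ell)\le\kappa_A$ and $d(\ell,j)\le\kappa_B$, so
$d(i,j)\le\kappa_A+\kappa_B$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $\okappa,\kappa>0$ and $\omega:=\kappa/\okappa$. Let $A\in\R^{m\times n}$ be
$(\okappa,\cI,\cJ)$-banded, with $\sigma_{>0}(A)\subseteq[a,b]$ and $0<a\le b$.
\begin{enumerate}
\item[\textup{(a)}] There is a $(\kappa,\cJ,\cI)$-banded $\tA\in\R^{n\times m}$
with
\[
  \|A^+-\tA\|_2\le g(\omega,a,b):=\frac{a+b}{ab}
  \left(\frac{b-a}{b+a}\right)^{\lceil(\omega-1)/2\rceil}.
\]
\item[\textup{(b)}] If $A$ is symmetric positive definite and $\cI=\cJ$, there
is such an $\tA$ with $\|A^+-\tA\|_2\le f_1(\omega,a,b)$.
\end{enumerate}
\end{theorem}

Part (a) allows any shape and rank. It implies the bound \eqref{eqn:f2}, since
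$f_2=4\sqrt{(b+a)/(b-a)}\,g$ whenever $f_2$ is defined. The two parts
correspond to $s=1$ and $s=2$ in the following lemma.

\begin{lemma}\label{lem:key}
Let $0<u\le v$ and $t:=(v-u)/(v+u)$. For each integer $k\ge1$ and each
$s\in\{1,2\}$, there is a real polynomial $q$ of degree less than $k$ such that
\begin{equation}\label{eqn:key}
  |1-yq(y)|\le 2t^k\left(\frac{u+v}{2uv}\sqrt y\right)^{s},
  \qquad y\in[u^2,v^2].
\end{equation}
\end{lemma}

\begin{proof}
Consider the homogeneous polynomial of degree $2k$
\begin{equation}\label{eqn:F}
  F(X,Y):=\left(\frac{X+Y}{2}\right)^{s}\left(\frac{uX+vY}{u+v}\right)^{2k-s}.
\end{equation}
Only the monomials $X^{2j}Y^{2k-2j}$ survive in $F(X,Y)+F(-X,Y)$. Hence the
substitution
\[
  X^2=1-y/u^2,\qquad Y^2=1-y/v^2
\]
turns this sum into a real polynomial $r(y)$ of degree at most $k$. Since
$r(0)=F(1,1)+F(-1,1)=1$, we can write $r(y)=1-yq(y)$ with $\deg q<k$. For
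$y\in[u^2,v^2]$, the number $X$ is purely imaginary and $Y$ is real, so
\[
  \left|\frac{\pm X+Y}{2}\right|^2=\frac{y/u^2-y/v^2}{4}
    =t\left(\frac{u+v}{2uv}\right)^2y,
  \qquad
  \left|\frac{\pm uX+vY}{u+v}\right|^2=\frac{(y-u^2)+(v^2-y)}{(u+v)^2}=t .
\]
Thus $|F(X,Y)|$ and $|F(-X,Y)|$ each equal half the right-hand side of
\eqref{eqn:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $k:=\lceil(\omega-1)/2\rceil\ge0$. If $k=0$ or $A=0$, then $\tA=0$
works, as $\|A^+\|_2\le1/a$ in the first case and $A^+=0$ in the second.
Otherwise, take $q$ from Lemma~\ref{lem:key} with $(u,v,s)=(a,b,1)$, and set
$\tA:=q(A^\top A)A^\top$. By Proposition~\ref{prop:basic}, $\tA$ is
$((2k-1)\okappa,\cJ,\cI)$-banded, and $(2k-1)\okappa<\kappa$. A compact singular
value decomposition $A=U\Sigma W^\top$ gives
$A^+-\tA=W(\Sigma^{-1}-\Sigma q(\Sigma^2))U^\top$. Therefore
\[
  \|A^+-\tA\|_2=\max_{\sigma\in\sigma_{>0}(A)}
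    \frac{|1-\sigma^2q(\sigma^2)|}{\sigma}
  \le\frac{a+b}{ab}\,t^k=g(\omega,a,b).
\]

(b) Let $k:=\lceil\omega\rceil\ge1$, take $q$ from Lemma~\ref{lem:key} with
$(u,v,s)=(\sqrt a,\sqrt b,2)$, and set $\tA:=q(A)$. This matrix is
$((k-1)\okappa,\cI,\cI)$-banded, and $(k-1)\okappa<\kappa$. Diagonalizing $A$
orthogonally gives
\[
  \|A^{-1}-\tA\|_2=\max_{\lambda\in\sigma_{>0}(A)}
    \frac{|1-\lambda q(\lambda)|}{\lambda}
  \le\frac{(\sqrt a+\sqrt b)^2}{2ab}\,t^k=f_1(\omega,a,b).\qedhere
\]
\end{proof}

As in \cite{STA}, decay of the off-diagonal blocks follows.

\begin{corollary}
Let $A$ be as in Theorem~\ref{thm:main}, and let $V_1,V_2\subseteq V$ be
nonempty sets at distance $\delta>0$. Then
\[
  \Bigl\|A^+\Bigl[\,\bigcup_{i\in V_1}J_i,\ \bigcup_{j\in V_2}I_j\Bigr]\Bigr\|_2
  \le g(\delta/\okappa,a,b).
\]
Under the hypotheses of part \textup{(b)}, $g$ may be replaced by $f_1$.
\end{corollary}

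\begin{proof}
Take $\kappa=\delta$. The matrix $\tA$ constructed above has bandwidth strictly
less than $\delta$, so the displayed block is also a block of $A^+-\tA$.
\end{proof}

\subsection{Comparison with Existing Proofs}\label{sec:compare}

The passage from polynomials to banded matrices is the method of Demko, Moss,
and Smith \cite{DMS}. Its combination with odd polynomials and the singular
value decomposition is taken from \cite{STA}.

The polynomials in Lemma~\ref{lem:key} are also known. For $u<v$, the
substitution $y=u^2\cos^2\phi+v^2\sin^2\phi$, $z=e^{2\sqrt{-1}\phi}$ makes $r$ a
constant multiple of $\operatorname{Re}\bigl(z^k(1-t/z)^s\bigr)$. This is an
instance of the weighted extremal polynomials of Chebyshev, Markov, and
Bernstein; see \cite[Appendix A]{Achieser} and \cite[Theorem 2.7]{Rubin}.
Formula \eqref{eqn:F} is a half-angle form of that construction, and the device
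of cancelling square roots by adding a conjugate goes back to Chebyshev. For
$s=2$, $q$ is Chebyshev's best approximation of $1/y$, which Kraus, Vassilevski,
and Zikatanov \cite[Section 2]{KVZ} express through three consecutive Chebyshev
polynomials. For $s=1$, $xq(x^2)$ is the best odd approximation of $1/x$ studied
by Privalov \cite{Privalov}. S\"underhauf et al.\ \cite[Theorem 1]{SNWPB} made it
explicit and computed its error, so the constant in $g$ is theirs at the scalar
level. Their proof starts from the weighted extremal theorem, derives a
recurrence and its initial values, and then evaluates a normalizing constant.

The shortest proof that we can assemble from the literature has two separate
ingredients. For the general bound, one can use the polynomial of the Chebyshev
iteration for the normal equations \cite[Section 3]{GKS}. The bound on the
Chebyshev polynomial $T_k$ inside $[-1,1]$ and its closed form outside give the
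constant $2/a$, which suffices for $f_2$. In the positive definite case,
however, the Chebyshev iteration again gives $2/a$, which exceeds the constant
in $f_1$ by a factor of up to four. To reach $f_1$, one must also construct the
best approximation of $1/y$ and compute its error, or quote that result.

Lemma~\ref{lem:key} replaces both ingredients and assumes no facts about $T_k$.
The saving comes from the choice of $X$ and $Y$. Both equal $1$ at $y=0$, and so
does any weighted average of them; hence there is no normalizing constant to
evaluate. On the interval they are orthogonal in the complex plane; hence there
is no oscillating quantity to estimate. The only inequality in the proof of the
lemma is the triangle inequality for two terms.

\section{Bounds for Singular Positive Semidefinite Matrices}\label{sec:psd}

In \cite{STA}, the bound $f_1$ is asserted for every $A\succeq0$, with
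$\tA=q(A)$. If $A$ is singular, the proof of Theorem~\ref{thm:main}(b) still
bounds $A^+-q(A)$ by $f_1$ on the range of $A$. On the kernel, however, $A^+$
vanishes, whereas $q(A)$ acts as $q(0)$. The next example shows that no other
choice of $\tA$ repairs this.

\begin{example}
Let $V=\{1,2,3\}$, $d(i,j)=|i-j|$, $I_i=J_i=\{i\}$, and $\kappa=\okappa=1$. Take
\[
  A=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad
  A^+=\frac19\begin{bmatrix}5&-1&-4\\-1&2&-1\\-4&-1&5\end{bmatrix}.
\]
The eigenvalues of $A$ are $0,1,3$. Every admissible $\tA$ has $\tA[1,3]=0$, so
$\|A^+-\tA\|_2\ge4/9$. On the other hand, $f_1(1,1,3)=1/3$.
\end{example}

Theorem~\ref{thm:main}(a) applies to such matrices unchanged. The following
proposition shows that the faster rate of $f_1$ can also be kept, at the price
of a linear factor that cannot be avoided.

\begin{proposition}\label{prop:psd}
Let $0<a\le b$ and $\rho:=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, with the
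convention $0^0=1$.
\begin{enumerate}
\item[\textup{(a)}] In the setting of Theorem~\ref{thm:main}, suppose that
$A\succeq0$ and $\cI=\cJ$, and let $k:=\lceil\omega\rceil$. There is a
$(\kappa,\cI,\cI)$-banded $\tA$ with
\[
  \|A^+-\tA\|_2\le f_1(\omega,a,b)+\frac{2k}{a}\,\rho^{k-1}.
\]
\item[\textup{(b)}] For each integer $\kappa\ge1$, there is a tridiagonal
$A\succeq0$ with $\sigma_{>0}(A)\subseteq[a,b]$ such that
\[
  \|A^+-\tA\|_2\ge\frac{1-\rho^2}{b}\,(\kappa+1)\rho^{\kappa+1}
\]
for every $\tA$ with $\tA[i,j]=0$ whenever $|i-j|>\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $q$ be as in the proof of Theorem~\ref{thm:main}(b). Near $y=0$, choose
the square roots $X=1-y/(2a)+O(y^2)$ and $Y=1-y/(2b)+O(y^2)$. Then
$F(-X,Y)=O(y^2)$, because it contains the factor $(Y-X)^2$, while $F(X,Y)$ is a
product of $2k$ convex combinations of $X$ and $Y$. Hence $q(0)=-r'(0)$ lies in
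$[k/b,k/a]$.

Let $w$ be the polynomial $r$ obtained in the proof of Lemma~\ref{lem:key} when
$(k,s)$ is replaced by $(k-1,0)$, still with $(u,v)=(\sqrt a,\sqrt b)$. The same
computation gives $\deg w\le k-1$, $w(0)=1+\rho^{2k-2}\ge1$, and
$|w|\le2\rho^{k-1}$ on $[a,b]$. Thus $p:=q-q(0)w/w(0)$ has degree less than $k$,
vanishes at $0$, and satisfies
\[
  |1/y-p(y)|\le f_1(\omega,a,b)+\frac{2k}{a}\,\rho^{k-1},\qquad y\in[a,b].
\]
Set $\tA:=p(A)$ and diagonalize $A$.

(b) Put $N:=\kappa+1$ and $\alpha:=(\sqrt a+\sqrt b)/2$, and define
\[
  D:=\alpha\bigl([\,\Id\ \ 0\,]-\rho\,[\,0\ \ \Id\,]\bigr)\in\R^{N\times(N+1)},
  \qquad A:=D^\top D .
\]
The matrix $A$ is tridiagonal, and its entries next to the diagonal equal
$-\alpha^2\rho$. For a unit vector $x$, the norm $\|D^\top x\|_2$ lies between
$\alpha(1-\rho)=\sqrt a$ and $\alpha(1+\rho)=\sqrt b$. So the eigenvalues of $A$
are $0$ and $\lambda_1,\dots,\lambda_N\in[a,b]$. The Cauchy--Binet formula and
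Cramer's rule give, for $\varepsilon>0$,
\[
  \prod_{j=1}^N\lambda_j=\det(DD^\top)=\alpha^{2N}\sum_{j=0}^N\rho^{2j},
  \qquad
  (A+\varepsilon\Id)^{-1}[1,N+1]
   =\frac{(\alpha^2\rho)^N}{\varepsilon\prod_{j=1}^N(\lambda_j+\varepsilon)} .
\]
Since $(A+\varepsilon\Id)^{-1}=\varepsilon^{-1}(\Id-AA^+)+A^++O(\varepsilon)$,
comparing constant terms yields
\[
  \bigl|A^+[1,N+1]\bigr|
  =\frac{(\alpha^2\rho)^N}{\prod_j\lambda_j}\sum_{j=1}^N\frac1{\lambda_j}
  \ge(1-\rho^2)\rho^N\,\frac Nb .
\]
The claim follows because $\tA[1,N+1]=0$.
\end{proof}

For fixed $a<b$, the worst-case error over semidefinite matrices is therefore of
order $k\rho^k$, and no constant multiple of $f_1$ bounds it. The requirement
$p(0)=0$ used in part (a) is familiar from semi-iterative methods for
inconsistent singular systems; see Hanke and Hochbruck \cite{HH}.

\begin{remark}
The convention $\cI=\cJ$ cannot be dropped from Theorem~\ref{thm:main}(b). Let
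$A$ be the $2\times2$ identity, $V=\{1,2\}$, $d(1,2)=2$, $I_1=J_2=\{1\}$,
$I_2=J_1=\{2\}$, $\okappa=2$, and $\kappa=1$. Every admissible $\tA$ has zero
diagonal, so the error is at least $1$, whereas $f_1(1/2,1,3)=1/3$.

The loss is only one of rounding. For $A\succ0$ and arbitrary partitions, the
diagonal entries of $A$ are nonzero, so $\Id$ is $(\okappa,\cJ,\cI)$-banded.
Writing $A^{2j}=(A^\top A)^j\,\Id$ and $A^{2j+1}=(A^\top A)^jA^\top$ shows that
$q(A)$ is $(k\okappa,\cJ,\cI)$-banded when $\deg q<k$. For $\omega\ge1$, the
choice $k=\lfloor\omega\rfloor$ then gives the bound
$f_1(\lfloor\omega\rfloor,a,b)$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

Both approximation bounds of \cite{STA} follow from the single product
\eqref{eqn:F}. One factor $(X+Y)/2$ gives the general bound, with a smaller
constant, and two such factors give the positive definite bound. For singular
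semidefinite matrices, Proposition~\ref{prop:psd} determines the order of the
error in the bandwidth. We have not determined the best constant in that case as
a function of $a$ and $b$.

\begin{thebibliography}{99}

\bibitem{Achieser}
N.~I. Achieser, \emph{Theory of Approximation}, Frederick Ungar, New York, 1956.

\bibitem{BL}
P.~Bickel and M.~Lindner, \emph{Approximating the inverse of banded matrices by
banded matrices with applications to probability and statistics}, Theory Probab.
Appl., 56 (2012), pp.~1--20.

\bibitem{DMS}
S.~Demko, W.~F. Moss, and P.~W. Smith, \emph{Decay rates for inverses of band
matrices}, Math. Comp., 43 (1984), pp.~491--499.

\bibitem{GKS}
S.~Gribling, I.~Kerenidis, and D.~Szil\'agyi, \emph{Improving quantum linear
system solvers via a gradient descent perspective}, arXiv:2109.04248, 2021.

\bibitem{HH}
M.~Hanke and M.~Hochbruck, \emph{A Chebyshev-like semiiteration for inconsistent
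linear systems}, Electron. Trans. Numer. Anal., 1 (1993), pp.~89--103.

\bibitem{KVZ}
J.~K. Kraus, P.~S. Vassilevski, and L.~T. Zikatanov, \emph{Polynomial of best
uniform approximation to $x^{-1}$ and smoothing in two-level methods},
arXiv:1002.1859, 2010.

\bibitem{Privalov}
I.~Privalov, \emph{Approximation of $1/x$ by polynomials on $[-1,-a]\cup[a,1]$},
Math. Notes, 81 (2007), p.~415.

\bibitem{Rubin}
O.~Rubin, \emph{Chebyshev polynomials in the complex plane and on the real
line}, arXiv:2411.14175, 2024 (version of February 2026).

\bibitem{SAZ}
S.~Shin, M.~Anitescu, and V.~M. Zavala, \emph{Exponential decay of sensitivity
in graph-structured nonlinear programs}, SIAM J. Optim., 32 (2022),
pp.~1156--1183.

\bibitem{STA}
S.~Shin, W.~G.~Y. Tan, and M.~Anitescu, \emph{Improved approximation bounds for
Moore--Penrose inverses of banded matrices with applications to continuous-time
linear quadratic control}, arXiv:2411.04400, 2024.

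\bibitem{SNWPB}
C.~S\"underhauf, Z.~N\'emeth, A.~Walayat, A.~Patterson, and B.~K. Berntson,
\emph{Matrix inversion polynomials for the quantum singular value
transformation}, arXiv:2507.15537, 2025.

\end{thebibliography}
\end{document}
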